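# Sharp Minimax Risk for Mean Trajectories in Longitudinal Data with Corrupted Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mixed-effects procedures downweight visits with large conditional residuals, in the hope that a bad visit then costs a fixed multiple of the error standard deviation $\sigma$. We determine the actual cost. Consider $n$ subjects with a common design of $T$ visits, Gaussian errors of known variance, and random effects with bounded covariance and a bounded moment of order $2+\delta$. An adversary who sees the data alters up to $k$ visits in each of $\epsilon n$ subjects, where $\epsilon\to0$ and the design keeps full rank after any $2k$ visits are deleted. The minimax mean squared error for a linear functional of the mean trajectory is asymptotic to
$$
\mathbb E\Big(\sqrt{V/n}\,|\zeta|+\kappa\sigma\epsilon\sqrt{2\log(1/\epsilon)}\Big)^2,\qquad \zeta\sim N(0,1).
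$$
Here $V/n$ is the clean risk and $\kappa$ is determined by a shortest-path problem on the design. For a random intercept with $T$ a multiple of $2k$, $\kappa^2=12k^2/\{T(T^2-4k^2)\}$. The clean risk is thus attainable exactly when $o(\sqrt{n/\log n})$ subjects are affected. The formula persists for Gaussian random effects with known covariance when their variances grow faster than $\sigma^2\log(1/\epsilon)$ and $\epsilon$ is polynomially small. We also obtain the minimax rate for sparse subject-level effects under an isotropic sub-Gaussian design with an intercept or a binary covariate.

## 1 Introduction

Linear mixed-effects models separate variation between subjects from measurement noise within a subject (Laird and Ware, 1982). This separation appears to help against outliers. A faulty measurement can be compared with the other visits of the same subject, so its effect should be limited by the noise level, however much the subjects differ.

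Many robust procedures act on individual measurements (Richardson and Welsh, 1995; Koller, 2016). Agostinelli and Yohai (2016) study breakdown under the cellwise contamination of Alqallaf et al. (2009). Our starting point is the DAR-R method of Wang, Lu, Zhang and Ran (2026), which weights each visit by its standardized conditional residual and its leverage. Their Theorem 2 gives the usual sparse rate, their Theorem 4 gives oracle normality, and their Proposition 2 bounds the influence of a point through its weighted residual. The rates carry no contamination term, and their proofs apply the model equation to every observation. This leaves open how many corrupted visits such conclusions can tolerate, for DAR-R or any other method.

The closest lower bounds concern other regimes. Li, Cai and Li (2022) treat clean high-dimensional mixed models. When whole units are replaced, the optimal bias in Gaussian models has order $\epsilon$ (Huber, 1964; Chen, Gao and Ren, 2018; Gao, 2020), and Tian, Li and Avella Medina (2026) treat heterogeneous contaminated tasks. Liu et al. (2021) study corrupted coordinates through couplings in Hamming distance. Their bounds are linear in the budget, hold up to constants, and exploit redundancy when the data lie exactly in a subspace. The order $\epsilon\sqrt{\log(1/\epsilon)}$ is familiar for sub-Gaussian classes with replaced observations (Lugosi and Mendelson, 2021) and as a computational barrier (Diakonikolas, Kane and Stewart, 2017). These results do not cover noisy trajectories in which most visits of every subject are intact.

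This paper studies that favorable case. No subject can be moved to a different trajectory, but a *relay* of subjects has the same effect. With four visits and a random intercept, consider
$$
(0,0,1,1)\ \longrightarrow\ (2,0,1,1)\ \longleftarrow\ (2,2,1,1).
$$
Each arrow changes one visit. The outer profiles both have residual norm one. Up to the order of the visits, the last is the first shifted upward, so the step can be repeated. After scaling by almost $\sigma\sqrt{2\log(1/\epsilon)}$, Gaussian noise still supplies enough clean subjects of these shapes to use the whole contamination budget.

There are three main contributions. First, we show that the best relay determines the asymptotic minimax risk, including its constant. Second, we show that the obstruction remains in the fully Gaussian model under strong heterogeneity, and that it also limits sparse regression. Third, we bound the constant explicitly for random intercepts and evaluate it when $2k$ divides $T$.

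The lower bounds use the classical device of a common contaminated law. The upper bounds use the Lipschitz extension of McShane (1934), which Kasiviswanathan et al. (2013) applied to limit sensitivity in differential privacy. The two sides meet through a duality of Kantorovich–Rubinstein type. To our knowledge, the relay construction, the risk formula and the constant are new.

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 concludes. Proofs follow the references.

## 2 Methodology

### 2.1 Model Specification

For $i=1,\dots,n$, the clean responses are
$$
Y_i=Z(\mu+b_i)+\varepsilon_i\in\mathbb R^T,\tag{1}
$$
where $Z\in\mathbb R^{T\times q}$ is known, $\mu\in\mathbb R^q$ is the fixed effect and $b_i$ is a random effect. The target is $\vartheta=a^\top\mu$ for a given $a\ne0$, such as the population intercept or slope.

We observe $\tilde Y_1,\dots,\tilde Y_n$. At most $\epsilon n$ of these differ from the clean vectors, and each differs in at most $k$ coordinates. The adversary may randomize and may use the clean sample and the true model.

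Write
$$
Z^+=(Z^\top Z)^{-1}Z^\top,\qquad \ell(y)=a^\top Z^+y,\qquad R(y)=\|y-ZZ^+y\|.
$$
Thus $\ell(y)$ is the least-squares summary of one subject and $R(y)$ is its residual norm.

### 2.2 The Relay Constant

Let $\mathcal K_\rho=\{y:R(y)\le\rho\}$, so that $\mathcal K_0$ is the column space of $Z$. Join two vectors by an edge if they differ in at most $k$ coordinates and at least one lies in $\mathcal K_1$. Discard isolated vectors, and let $d$ be the shortest-path distance in this graph. Define
$$
\kappa_\rho=\sup_{y\ne y'\in\mathcal K_\rho}\frac{|\ell(y)-\ell(y')|}{d(y,y')},
\qquad
\kappa=\kappa_0=\sup_{v\ne0}\frac{a^\top v}{d(0,Zv)}.\tag{2}
$$
The constant $\kappa$ depends only on $(Z,a,k)$. It is the largest displacement of the target per step of a relay.

### 2.3 The Estimator

Put $\Lambda=1+\sqrt{2\log(1/\epsilon)}$ and $\rho=\Lambda^{-1/2}$. On the vertices of the graph, define
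$$
g^+(z)=\inf_{y\in\mathcal K_\rho}\{\ell(y)+\kappa_\rho\,d(y,z)\},\qquad
g(z)=\tfrac12\{g^+(z)-g^+(-z)\}.
$$
Let $R_k(z)$ be the minimum of $R(y)$ over vectors $y$ that differ from $z$ in at most $k$ coordinates. Set
$$
\varsigma(z)=\max\{\Lambda,R_k(z)\},\qquad
h(z)=\varsigma(z)\,g\big(z/\varsigma(z)\big),\qquad
\hat\vartheta=\frac{\sigma}{n}\sum_{i=1}^n h(\tilde Y_i/\sigma).\tag{3}
$$
The summary $h$ equals least squares whenever the standardized residual norm is at most $\sqrt\Lambda$. It does not use the random-effects covariance.

## 3 Theoretical Properties

### 3.1 Notation and Assumptions

The quantities $T,q,k,Z,a,\sigma$ are fixed, with $k\ge1$, and norms are Euclidean. Limits are taken as $n\to\infty$ with $0<\epsilon=\epsilon_n\to0$.

**Assumption 1. Sampling.** Subjects are independent and identically distributed. The errors $\varepsilon_i\sim N(0,\sigma^2I_T)$ are independent of the random effects and of any covariates, and $\sigma>0$ is known.

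**Assumption 2. Random effects.** The law of $b_i$ belongs to the class $\mathcal G(D)$ defined by
$$
\mathbb Eb=0,\qquad \mathrm{Cov}(b)\preceq D,\qquad \mathbb E\|D^{-1/2}b\|^{2+\delta}\le K.
$$
Here $D\succ0$ and $\delta>0$, and $K$ is a fixed constant large enough that $N(0,D)\in\mathcal G(D)$.

**Assumption 3. Redundancy.** After deletion of any $2k$ rows, $Z$ still has rank $q$.

**Remark.** For polynomial trajectories at distinct times, Assumption 3 says $T\ge q+2k$. It holds with $k=1$ for the five-visit intercept and slope design of Wang et al. (2026). Some such condition is needed. If $Zv$ has at most $2k$ nonzero entries and $a^\top v\ne0$, every multiple of $Zv$ is within two edges of zero, and $\kappa=\infty$.

With $\zeta\sim N(0,1)$, define
$$
V=a^\top\{D+\sigma^2(Z^\top Z)^{-1}\}a,\qquad B_\epsilon=\kappa\sigma\epsilon\sqrt{2\log(1/\epsilon)},
$$
$$
\Psi_n=\mathbb E\big(\sqrt{V/n}\,|\zeta|+B_\epsilon\big)^2=\frac Vn+2B_\epsilon\sqrt{\frac{2V}{\pi n}}+B_\epsilon^2 .
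$$

### 3.2 Theoretical Results

**Theorem 1 (Sharp minimax risk).** *Under Assumptions 1–3 with $D$ fixed, $0<\kappa<\infty$ and*
$$
\inf_{\check\vartheta}\ \sup\ \mathbb E(\check\vartheta-a^\top\mu)^2=(1+o(1))\,\Psi_n .
$$
*The supremum is over $\mu$, laws in $\mathcal G(D)$ and adversaries. The estimator (3) attains this risk.*

**Remark 1.** The risk is asymptotic to $V/n$ if and only if $\epsilon n=o(\sqrt{n/\log n})$. In that range, Lemma 2 shows that $\hat\vartheta$ differs from clean-data least squares by $o_p(n^{-1/2})$. Uniform oracle normality for $\vartheta$ therefore extends to this many affected subjects. It extends no further, because the lower bound is proved for truncated losses.

**Remark 2.** The smallest bias is attained with no first-order loss of clean efficiency, unlike in the classical theory of shrinking neighborhoods (Rieder, 1994). The cross term in $\Psi_n$ arises because the adversary can push in the direction of the sampling error.

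**Theorem 2 (Gaussian random effects).** *Under Assumptions 1 and 3, let $b_i\sim N(0,D_n)$ with $D_n$ known. Suppose that $\epsilon\le n^{-c}$ for some $c>0$ and that*
$$
\lambda_{\min}(D_n)\big/\{\sigma^2\log(1/\epsilon)\}\to\infty .
$$
*Then the minimax risk over $\mu$ and adversaries is $(1+o(1))\Psi_n$, with $D=D_n$.*

**Remark 3.** Even in the Gaussian model, no estimator has contamination bias $O(\sigma\epsilon)$ uniformly in $D$. A growth condition on $D_n$ is needed, since the median of the $\ell(\tilde Y_i)$ has error $O_p\{\sqrt V(\epsilon+n^{-1/2})\}$.

For sparse regression, replace $\mu$ in (1) by $\Gamma x_i$, where $x_i\in\mathbb R^p$ holds observed subject-level covariates. The target is $\beta=\Gamma^\top a$, for example the vector of covariate-by-time interactions.

**Theorem 3 (Sparse subject-level effects).** *Let Assumptions 1–3 hold with $D$ fixed and with Assumption 2 imposed conditionally on $x_i$. Suppose that $\mathbb Ex_ix_i^\top=I_p$, that $x_i$ has bounded sub-Gaussian norm, and that $x_{i1}\in\{-1,1\}$. Let $\beta$ be $s$-sparse, with $1\le s=o(p)$ and $r_n=\sqrt{s\log(ep/s)/n}\to0$.*

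*(a) Some estimator satisfies $\|\hat\beta-\beta\|=O_p(r_n+B_\epsilon)$, uniformly over models and adversaries.*

*(b) There is $c>0$ such that, for large $n$, every estimator has error at least $c(r_n+B_\epsilon)$ with probability at least $c$ under some model and adversary.*

**Remark 4.** The clean sparse rate survives exactly when $\epsilon\sqrt{\log(1/\epsilon)}=O(r_n)$. The theorem also covers leverage points at the altered visits. If $x_i$ is recorded at every visit, a majority vote restores it because $k<T/2$.

**Proposition 1 (Random intercept).** *Let $Z=\mathbf 1_T$, $a=1$ and $T>2k$. Then*
$$
\frac{12k^2}{T(T^2-1)}\le\kappa^2\le\frac{12k^2}{T(T^2-4k^2)},
$$
*with equality on the right whenever $2k$ divides $T$.*

**Remark 5.** For $k=1$, this gives $\kappa=1/2$ with four visits and $\kappa=1/4$ with six, and $\kappa\sim\sqrt{12}\,T^{-3/2}$ as $T$ grows. The within-subject median is much more sensitive. For odd $T$, it moves by more than $2/\sqrt T$ across an edge that tips the balance between two nearly equal clusters.

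The rank-weighted mean of Sen (1964), with weights $w_j=(j-1)(T-j)/\binom T3$, comes close to $\kappa$ for large $T$. By interlacing of order statistics and Cauchy–Schwarz, it moves across an edge by at most
$$
\Big\{\sum_{j=2}^T(w_j-w_{j-1})^2\Big\}^{1/2}=\Big\{\frac{12}{T(T-1)(T-2)}\Big\}^{1/2}.
$$

## 4 Conclusion

In the model studied here, redundancy within subjects makes the optimal contamination bias independent of the random-effects covariance. It does not make that bias linear in $\epsilon$. Each affected subject costs $\kappa\sigma\sqrt{2\log(1/\epsilon)}/n$ to first order, and no choice of weights, penalty or calibration lowers this worst-case cost.

Several questions remain. We have no closed form for $\kappa$ with random slopes, or for random intercepts when $2k$ does not divide $T$. Our estimators use $\sigma$ and $\epsilon$, and we make no claim about their computational cost. The lower bounds require corruption that depends on the data, and they do not address coefficients identified by within-subject contrasts.

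## References

Agostinelli, C. and Yohai, V. J. (2016). Composite robust estimators for linear mixed models. *J. Amer. Statist. Assoc.* 111, 1764–1774.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26, 1139–1170.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.

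Koller, M. (2016). robustlmm: an R package for robust estimation of linear mixed-effects models. *J. Stat. Softw.* 75(6).

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics* 38, 963–974.

Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. *J. Amer. Statist. Assoc.* 117. arXiv:1907.06116.

Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *ICML*. arXiv:2002.04137.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 393–410.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 6976–6994.

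Richardson, A. M. and Welsh, A. H. (1995). Robust restricted maximum likelihood in mixed linear models. *Biometrics* 51, 1429–1439.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Sen, P. K. (1964). On some properties of the rank-weighted means. *J. Indian Soc. Agric. Statist.* 16, 51–61.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

Wang, Y., Lu, Y., Zhang, T. and Ran, M. (2026). Adaptive penalized doubly robust regression for longitudinal data. arXiv:2602.21711.

## Proofs

By scaling, take $\sigma=1$. Constants $C$ may change from line to line and do not depend on $n$ or $\epsilon$. The graph is invariant under negation and under translation by $\mathcal K_0$.

### A.1. Auxiliary Lemmas

**Lemma 1 (Geometry of the graph).** *Under Assumption 3:*

*(i) The graph is connected, and $d(y,ZZ^+y)\le T$ for $y\in\mathcal K_1$.*

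*(ii) If $y,y'$ differ in at most $2k$ coordinates, then $|\ell(y)-\ell(y')|\le C\{R(y)+R(y')\}$.*

*(iii) $0<\kappa<\infty$, and $\kappa_\rho\le\kappa+C\rho$ for $0\le\rho\le1$.*

*Proof.* (i) If $\|e\|\le1$, setting the coordinates of $e$ to zero one at a time joins $Z\theta+e$ to $Z\theta$ inside $\mathcal K_1$. The choice $e=y-ZZ^+y$ gives the bound. Choices $e\in\mathcal K_0$ show that $\mathcal K_0$ lies in one component.

(ii) On the coordinates where $y$ and $y'$ agree, the vector $ZZ^+(y-y')$ has norm at most $R(y)+R(y')$. The corresponding rows of $Z$ have rank $q$, so $\|Z^+(y-y')\|\le C\{R(y)+R(y')\}$.

(iii) Positivity follows from (i) and $a\ne0$. Along any path, successive vertices in $\mathcal K_1$ are at most two edges apart, so (ii) gives $\kappa<\infty$.

Now let $y^0,\dots,y^M$ be a path with endpoints in $\mathcal K_\rho$ and $M\ge1$. Let $I_j$ be the set of coordinates changed in the first $j$ steps, and put $v=Z^+(y^M-y^0)$. The vector $y^M-y^0$ vanishes outside $I_M$, so the restriction of $Zv$ to $I_M^c$ has norm at most $2\rho$.

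Let $v'$ be the projection of $v$ on the null space of those rows of $Z$. There are finitely many sets of rows, so $\|v-v'\|\le C\rho$. The vector $e=y^M-y^0-Zv'$ is supported on $I_M$ and has norm at most $C\rho$.

Define $z^j=y^j-y^0-e_{I_j}$, where $e_I$ agrees with $e$ on $I$ and is zero elsewhere. Then $z^0=0$ and $z^M=Zv'$. Step $j$ changes only coordinates changed by the original step $j$, and $R(z^j)\le R(y^j)+C\rho$. Hence the vectors $z^j/(1+C\rho)$ form a path, after repetitions are removed. It follows that
$$
|a^\top v|\le(1+C\rho)\kappa M+C\rho\le(\kappa+C'\rho)M.\qquad\blacksquare
$$

**Lemma 2 (Error decomposition).** *Under Assumptions 1 and 3, let $Y_i=Z\theta_i+\varepsilon_i$ for any $\theta_i$. Then*
$$
h(\tilde Y_i)=\ell(Y_i)+e_i+o_i,
$$
*where $e_i=h(\varepsilon_i)-\ell(\varepsilon_i)$ has mean zero and variance $o(1)$, and*
$$
\frac1n\sum_i|o_i|\le(1+o(1))B_\epsilon+\Xi .
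$$
*The variable $\Xi\ge0$ depends only on the errors, with $\mathbb E\Xi=o(\epsilon)$ and $\mathbb E\Xi^2=o(\epsilon^2+\epsilon/n)$.*

*Proof.* By (2) and the triangle inequality, $g^+$ is finite, is $\kappa_\rho$-Lipschitz for $d$, and equals $\ell$ on $\mathcal K_\rho$. It is Borel because its strict sublevel sets are countable unions of projections of closed sets. Translation invariance gives $g^+(z+Z\theta)=g^+(z)+a^\top\theta$. The function $g$ has the same properties and is odd. Thus $h$ is odd, $h(z+Z\theta)=h(z)+a^\top\theta$, and $h(y)=\ell(y)$ when $R(y)\le\sqrt\Lambda$.

Let $z$ differ from $y$ in at most $k$ coordinates. If $R(y)\le\Lambda$, then $\varsigma(y)=\varsigma(z)=\Lambda$, and Lemma 1(iii) gives
$$
|h(z)-h(y)|\le\kappa\Lambda+C\sqrt\Lambda.\tag{4}
$$
For general $y$, let $y^*$ attain $R_k(z)$. Lemma 1(i) gives $|h(z)-\ell(y^*)|\le(T+1)\kappa_\rho\varsigma(z)$. Since $R(y^*)\le R(y)$, Lemma 1(ii) then gives
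$$
|h(z)-\ell(y)|\le C\max\{\Lambda,R(y)\}.\tag{5}
$$

Write $R_i=R(\varepsilon_i)=R(Y_i)$, which has the $\chi_{T-q}$ distribution. Oddness gives $\mathbb Ee_i=0$, and (5) gives
$$
\mathbb Ee_i^2\le C\,\mathbb E\big[\max(\Lambda,R_i)^2\,\mathbf 1\{R_i>\sqrt\Lambda\}\big]\to0.
$$
At most $\epsilon n$ of the differences $o_i=h(\tilde Y_i)-h(Y_i)$ are nonzero. By (4) and (5), the stated bound holds with $\Xi=Cn^{-1}\sum_iR_i\mathbf 1\{R_i>\Lambda\}$. Finally, for $j=1,2$,
$$
\mathbb E\big[R_i^j\mathbf 1\{R_i>\Lambda\}\big]\le C\Lambda^{T+2}e^{-\Lambda^2/2}=o(\epsilon).\qquad\blacksquare
$$

Let $\phi$ be the $N(0,I_T)$ density. For a finite measure $G$ on $\mathbb R^q$, let $P_G$ have density $\int\phi(y-Z\theta)\,G(d\theta)$. Call $Q$ a *corruption of $P$ of mass at most $m$* if some coupling of $P$ and $Q$ changes at most $k$ coordinates and gives mass at most $m$ to unequal pairs. Write $|\nu|$ for the total mass of $\nu$.

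**Lemma 3 (Relay).** *Fix a path $0=y^0,\dots,y^M=Zv$ and put $M'=M+2T$. There is a constant $C_0$, depending on the path, with the following property. Let $L\ge1$, and let $\nu$ be a finite measure on pairs $(\theta,\lambda)\in\mathbb R^q\times[0,L]$. Suppose that finite measures $G_0,G_1$ satisfy*
$$
G_1-G_0=\int(\delta_{\theta+\lambda v}-\delta_\theta)\,d\nu
$$
*and*
$$
G_m(d\theta')\ge e^{L^2/2+C_0L}\,\nu\{\|\theta-\theta'\|\le C_0L\}\,d\theta',\qquad m=0,1.\tag{6}
$$
*Then $P_{G_0}$ and $P_{G_1}$ have a common corruption of mass at most $M'|\nu|/2$.*

*Proof.* Take independent $\xi\sim N(0,I_T)$ and $U$ uniform on $[-1,1]^T$. For each $(\theta,\lambda)$, form $W_0,\dots,W_{M'}$ in three stages:

1. Start from $W_0=Z\theta+\xi$ and replace $\xi$ by $U$, one coordinate at a time.
2. Pass through $Z\theta+\lambda y^j+U$ for $j=1,\dots,M$.
3. Restore $\xi$ one coordinate at a time, ending at $Z(\theta+\lambda v)+\xi$.

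Each step changes at most $k$ coordinates. Let $\pi_j$ be the law of $W_j$ integrated against $\nu$. Then $\pi_{M'}-\pi_0=P_{G_1}-P_{G_0}$.

Call an index *bad* if it comes from a vertex of the path outside $\mathcal K_1$, and *good* otherwise. The endpoints are good, and no two bad indices are adjacent. We claim that, at a good index, $W_j$ has density at most
$$
e^{L^2/2+C_1L}\int_{\|\theta'-\theta\|\le C_1L}\phi(y-Z\theta')\,d\theta'.\tag{7}
$$
In stages 1 and 3, the density is at most $C\phi(y-Z\theta^*)$, with $\theta^*=\theta$ or $\theta+\lambda v$. In stage 2, at a vertex $y^l\in\mathcal K_1$, put $\theta^*=\theta+\lambda Z^+y^l$. The density equals $2^{-T}$ on a set where $\|y-Z\theta^*\|\le L+\sqrt T$, so it is at most $e^{L^2/2+CL}\phi(y-Z\theta^*)$.

In all cases $\|\theta^*-\theta\|\le CL$. The inequality $\phi(x+z)+\phi(x-z)\ge2e^{-\|z\|^2/2}\phi(x)$ gives
$$
\phi(y-Z\theta^*)\le C\int_{\|\theta'-\theta^*\|\le1}\phi(y-Z\theta')\,d\theta',
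$$
which proves (7).

Take $C_0=C_1+\log(M'+1)$. By (6), (7) and Fubini's theorem,
$$
\sum_{j\text{ good}}\pi_j\le P_{G_m},\qquad m=0,1.\tag{8}
$$
For $1\le j\le M'$, let $c_j=1$ if $j$ is bad, $c_j=0$ if $j-1$ is bad, and $c_j=1/2$ otherwise. Then $\sum_jc_j=M'/2$, and telescoping gives
$$
Q:=P_{G_0}+\sum_jc_j(\pi_j-\pi_{j-1})=P_{G_1}+\sum_j(1-c_j)(\pi_{j-1}-\pi_j).
$$
Each expression removes only good measures, with coefficients at most one. By (8), that mass is available. Move it according to the joint laws of $(W_{j-1},W_j)$ and leave the rest unchanged. Both couplings move mass $M'|\nu|/2$. $\blacksquare$

**Lemma 4 (Cubic inequality).** *Let $Z=\mathbf 1_T$ and $S(x)=\sum_t(x_t-\bar x)^3$. Suppose that $x,x'\in\mathcal K_1$ and that $x'-x$ is nonnegative with at most $m$ nonzero entries. With $u=\bar x'-\bar x$,*
$$
S(x')-S(x)\ge-3u+\frac{T(T^2-m^2)}{4m^2}\,u^3 .
$$

*Proof.* Let $r,r'$ be the centered vectors and $z=x'-x$. Then $r'_t-r_t=z_t-u$, and
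$$
r_t'^3-r_t^3=\tfrac32(z_t-u)(r_t^2+r_t'^2)-\tfrac12(z_t-u)^3.
$$
We have $z_t\ge0$, $u\ge0$, $r_t^2+r_t'^2\ge(z_t-u)^2/2$ and $\sum_t(r_t^2+r_t'^2)\le2$. Summing and using $\sum_tz_t=Tu$ gives
$$
S(x')-S(x)\ge-3u+\frac14\sum_t(z_t-u)^2(z_t+2u)=-3u+\frac14\Big(\sum_tz_t^3-Tu^3\Big).
$$
Hölder's inequality gives $\sum_tz_t^3\ge(Tu)^3/m^2$. $\blacksquare$

### A.2. Theorems and Propositions

**Proof of Theorem 1.** Lemma 1 gives $0<\kappa<\infty$.

*Upper bound.* Put $\bar e=n^{-1}\sum_i\{\ell(Y_i)-a^\top\mu\}$. By Lemma 2,
$$
|\hat\vartheta-\vartheta|\le|\bar e|+B_\epsilon+\mathrm{Rem},\qquad \mathbb E\,\mathrm{Rem}^2=o(n^{-1}+B_\epsilon^2)=o(\Psi_n).
$$
After division by $\sqrt V$, the summands of $\bar e$ have mean zero, variance at most one and uniformly bounded moments of order $2+\delta$. Hence $\mathbb E\bar e^2\le V/n$. Lyapunov's theorem, applied along any sequence of models, and uniform integrability give $\mathbb E|\bar e|\le(1+o(1))\sqrt{2V/(\pi n)}$ uniformly. The risk is therefore at most $(1+o(1))\Psi_n$. This argument is also uniform in $D$.

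*Lower bound.* The clean Gaussian submodel has minimax risk $V/n$. This suffices along subsequences on which $n\epsilon$ is bounded, since then $B_\epsilon=o(n^{-1/2})$. We may thus assume $n\epsilon\to\infty$.

*Step 1: a ladder of models.* Fix $\alpha\in(0,1)$ and an integer $J$. Choose a nearly optimal path in (2) and concatenate enough of its translates to obtain a path from $0$ to $Zv$ with $a^\top v\ge(1-\alpha)\kappa M'$. Set
$$
L=(1-\alpha)\sqrt{2\log(1/\epsilon)},\qquad \eta=2(1-\alpha)\epsilon/M'.\tag{9}
$$
Note that $\epsilon e^{L^2/2}\le\epsilon^\alpha$. Let $H$ have constant density $\eta e^{L^2/2+C_0L}$ on the centered ball of radius $C_0L$, and define
$$
G_m=H+\eta\{(J+1-m)\delta_0+m\,\delta_{Lv}\},\qquad 0\le m\le J+1.
$$
These measures have the same mass $w$, and $w\le\epsilon^{\alpha/2}$ for large $n$. By Lemma 3 with $\nu=\eta\delta_{(0,L)}$, the measures $P_{G_m}$ and $P_{G_{m+1}}$ have a common corruption $Q_{m+1/2}$ of mass at most $(1-\alpha)\epsilon$.

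Put $\Sigma=(1-\alpha)D+(Z^\top Z)^{-1}$, $V'=a^\top\Sigma a$ and $\mu_u=u\Sigma a/\sqrt{nV'}$ for $|u|\le J$. In model $(u,m)$, let $\mu+b_i$ have law
$$
(1-w)\,N\big(\mu_u,(1-\alpha)D\big)+G_m .
$$
Since $G_m$ is supported within radius $O(L)$, all moments converge to those of $N(0,(1-\alpha)D)$. The centered law thus lies in $\mathcal G(D)$ for large $n$. The target is
$$
\vartheta=s'u+2B'm,\qquad s'=(1-w)\sqrt{V'/n},\qquad B'=\tfrac12\eta L\,a^\top v\ge(1-\alpha)^3B_\epsilon.
$$

*Step 2: the adversary.* Generate latent responses $Y'_1,\dots,Y'_n$ from the Gaussian component. Independently for each $i$, set $Y_i=Y_i'$ with probability $1-w$, and otherwise draw $Y_i$ from $P_{G_m}/w$. The statistic
$$
\hat u=(nV')^{-1/2}\sum_i\ell(Y_i')=u+\zeta,\qquad \zeta\sim N(0,1),
$$
is sufficient for $u$ in the latent sample.

The adversary corrupts the second component to $Q_{m'}$, where $m'=m+\operatorname{sgn}(\zeta)/2$. It can do this by first sampling the latent variables conditionally on the clean data. Each subject is altered independently with probability at most $(1-\alpha)\epsilon$, so the budget is exceeded with probability $o(1)$. In that event the adversary does nothing.

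Up to this total variation error, the observed sample is a randomized function of the latent sample and $m'$. By sufficiency, it is then a randomized function of $(\hat u,m')$.

*Step 3: the Bayes risk.* Draw $u$ uniformly from $[-J,J]$ and $m$ uniformly from $\{1,\dots,J\}$. Given $\zeta$, the law of $(\hat u,m')$ is within total variation $|\zeta|/(2J)+1/J$ of a fixed law. Hence, at a cost of $2/J$ in total variation, we may treat $\zeta$ as independent of $(\hat u,m')$. Moreover,
$$
\vartheta=s'\hat u+2B'm'-(s'+B')\,\omega,\qquad \omega=\frac{s'\zeta+B'\operatorname{sgn}\zeta}{s'+B'} .
$$
For each $K_0>0$, the minimax risk divided by $(s'+B')^2$ is therefore at least
$$
\inf_{x\in\mathbb R}\mathbb E\min\{(x-\omega)^2,K_0\}-2K_0/J-o(1).
$$
The variable $\omega$ is symmetric, with $|\omega|\le|\zeta|+1$ and $2/\pi\le\mathbb E\omega^2\le1$. For large $K_0$, the infimum may thus be restricted to a fixed bounded interval. It tends to $\mathbb E\omega^2$ as $K_0\to\infty$, uniformly in $s'/B'$.

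Finally, $(s'+B')^2\,\mathbb E\omega^2=\mathbb E(s'|\zeta|+B')^2$. Let $n\to\infty$, $J\to\infty$, $K_0\to\infty$ and $\alpha\to0$, in that order. $\blacksquare$

**Proof of Theorem 2.** The upper bound above is uniform in $D$. For the lower bound, we may again assume $n\epsilon\to\infty$. Keep the path and the quantities (9). Choose $\tau$ with
$$
\tau/L\to\infty,\qquad \tau\le L^2,\qquad \tau^2=o(\lambda_{\min}(D_n)).
$$
Let $\theta^\circ=xv+\theta_\perp$, where $x\sim N(0,\tau^2)$ and $\theta_\perp$ is an independent centered Gaussian vector with covariance $\tau^2I$ on $v^\perp$. Put $\Delta=(1-\alpha)\eta L$. We show that a shift of $\theta^\circ$ by $\Delta v$ can be hidden.

Let $\varphi_\tau$ be the density of $x$. By Khintchine's representation, $x$ is uniform on $[-r,r]$ given a variable $r$ with density $2r|\varphi_\tau'(r)|$. Put $A=\sqrt{\tau L}$ and
$$
E=\{r\le A\tau,\ \|\theta_\perp\|\le A\tau\}.
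$$
The condition $\epsilon\le n^{-c}$ gives $A^2/\log n\to\infty$, so $\mathbb P(E^c)\le Ce^{-A^2/4}=o(1/n)$. Let $G_0$ and $G_1$ be the laws of $\theta^\circ$ and $\theta^\circ+\Delta v\mathbf 1_E$, with densities $f_0$ and $f_1$.

Given $(r,\theta_\perp)$ in $E$, the shift changes the law of $x$ by
$$
\frac1{2r}\int_0^\Delta(\delta_{r+z}-\delta_{-r+z})\,dz .
$$
Split each trip from $-r+z$ to $r+z$ into $\lceil2r/L\rceil$ equal hops. Let $\nu$ be the resulting measure of starting points and hop lengths. It represents $G_1-G_0$ as in Lemma 3, and for large $n$,
$$
|\nu|\le\Delta\,\mathbb E\frac{\lceil2r/L\rceil}{2r}\le\Delta\{1/L+\varphi_\tau(0)\}\le\eta .
$$

To check (6), take $\theta'=x'v+\theta'_\perp$ within $C_0L$ of the start of some hop. Then $|x'|$ and $\|\theta_\perp'\|$ are at most $2A\tau$. In this region, a displacement of order $L$ changes the Gaussian densities by a factor $e^{O(AL/\tau)}=e^{o(L^2)}$.

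A trip contributing to $\nu\{\|\theta-\theta'\|\le C_0L\}$ has $r\ge|x'|-CL$ and $\|\theta_\perp-\theta'_\perp\|\le C_0L$. It has at most $CL^3$ hops. Therefore
$$
\begin{aligned}
\nu\{\|\theta-\theta'\|\le C_0L\}
&\le CL^3\Delta\,\varphi_\tau\big((|x'|-CL)_+\big)\,\mathbb P(\|\theta_\perp-\theta'_\perp\|\le C_0L)\\
&\le\epsilon\,e^{o(L^2)}f_0(\theta').
\end{aligned}
$$
The uniform mixture representation also gives
$$
f_1(\theta')\ge\min\{f_0(\theta'),f_0(\theta'-\Delta v)\}\ge e^{-o(L^2)}f_0(\theta').
$$
Since $\epsilon e^{L^2/2}\le\epsilon^\alpha$, condition (6) holds for large $n$.

Let $P_m$ be the law of $Z(\theta^\circ+m\Delta v)+\varepsilon$. By Lemma 3 and translation, $P_m$ and $P_{m+1}$ have a common corruption of mass at most $(1-\alpha)\epsilon$, up to total variation $o(1/n)$.

Now put $\Sigma=D_n-\mathrm{Cov}(\theta^\circ)\succeq(1-o(1))D_n$, and define $V'$ and $\mu_u$ as before. Then $V'/V\to1$. Write $Y_i=Y_i'+W_i$, where $Y_i'=Z\theta_i'$ with $\theta_i'\sim N(\mu_u,\Sigma)$, and $W_i\sim P_m$ independently. This is the Gaussian model with covariance $D_n$. Its target is $s'u+2B'm$, where
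$$
s'=\sqrt{V'/n},\qquad B'=\tfrac12\Delta\,a^\top v\ge(1-\alpha)^4B_\epsilon .
$$
Steps 2 and 3 of the preceding proof apply, with the adversary corrupting $W_i$. The additional total variation error for the whole sample is $o(1)$. $\blacksquare$

**Proof of Theorem 3.** (a) Lemma 2 gives $h(\tilde Y_i)=x_i^\top\beta+e_i'+o_i$, where $e_i'$ has conditional mean zero and bounded variance, and $n^{-1}\sum_i|o_i|=O_p(B_\epsilon)$.

Isotropy and the sub-Gaussian bound give a constant $c_1\in(0,1]$ with $\mathbb E|x_i^\top u|\ge c_1$ for all unit vectors $u$. Let $\mathcal V$ be a union of $c_1/2$-nets of the unit spheres on all supports of size $2s$, with $\log|\mathcal V|\le Cs\log(ep/s)$. Define $\hat\beta$ to minimize, over $s$-sparse vectors $b$,
$$
F(b)=\max_{u\in\mathcal V}\Big|\frac1n\sum_i\operatorname{sgn}(x_i^\top u)\{h(\tilde Y_i)-x_i^\top b\}\Big| .
$$
Symmetrization and the maximal inequality for Rademacher sums bound the expected contribution of the $e_i'$ by $Cr_n$. Hence $F(\hat\beta)\le F(\beta)=O_p(r_n+B_\epsilon)$.

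Put $w_u=n^{-1}\sum_i\operatorname{sgn}(x_i^\top u)x_i$. A sub-Gaussian union bound gives
$$
\max_{u,u'\in\mathcal V}|u'^\top(w_u-\mathbb Ew_u)|=O_p(r_n).
$$
The net property extends this to all $2s$-sparse unit vectors $u'$. For such a $u'$ and a nearest $u\in\mathcal V$, we have $u'^\top\mathbb Ew_u\ge c_1-\|u-u'\|\ge c_1/2$. Thus, with probability tending to one,
$$
\frac{c_1}{4}\|\hat\beta-\beta\|\le\max_{u\in\mathcal V}|w_u^\top(\hat\beta-\beta)|\le2F(\beta).
$$

(b) First take clean data with Gaussian random effects and $\Gamma=a\beta^\top/\|a\|^2$. The Kullback–Leibler divergence between two such models is at most $Cn\|\beta-\beta'\|^2$. The standard sparse packing, as used by Raskutti, Wainwright and Yu (2011), has $\exp\{c\,s\log(ep/s)\}$ unit $s$-sparse vectors at mutual distances bounded below. Scaling it by a small multiple of $r_n$ and applying Fano's inequality gives the lower bound of order $r_n$.

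If $\epsilon\le n^{-2/3}$, then $B_\epsilon=o(r_n)$ and we are done. Otherwise, take the models $(0,0)$ and $(0,1)$ from Step 1 in the proof of Theorem 1, with $\alpha=1/2$ and $J=1$, independently of $x_i$. Multiply the clean and corrupted responses by $x_{i1}$. This gives admissible regression models with $1$-sparse targets at distance at least $B_\epsilon/4$. Their corrupted sample laws are at total variation distance $o(1)$. The two-point testing bound gives the lower bound of order $B_\epsilon$. $\blacksquare$

**Proof of Proposition 1.**

*Lower bounds.* The vector $\gamma(1,\dots,T)$ has residual norm one when $\gamma^2=12/\{T(T^2-1)\}$. Adding $T\gamma$ to its $k$ smallest entries produces a permutation of the same vector shifted by $k\gamma$. Repeat this step many times and join both ends to $\mathcal K_0$ by Lemma 1(i). This gives $\kappa\ge k\gamma$.

If $T=2km$, use $m$ equally spaced groups of $2k$ equal entries. The residual norm is one when the spacing satisfies $\gamma^2=12/\{T(m^2-1)\}$. Two edges raise the lowest group by $m\gamma$ and shift the profile by $\gamma$. Hence
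$$
\kappa^2\ge\frac{\gamma^2}4=\frac{12k^2}{T(T^2-4k^2)}.
$$

*Upper bound.* Take a path of $M$ edges from $0$ to $\Delta\mathbf 1$, with $\Delta>0$, and delete its vertices outside $\mathcal K_1$. This leaves $y^0,\dots,y^P\in\mathcal K_1$. The increment $y^j-y^{j-1}$ is supported on a set $I_j$ with $|I_j|\le m_j$, where $m_j\in\{k,2k\}$ and $\sum_jm_j=kM$.

Extend $I_j$ periodically. Call $(x^j)_{j\in\mathbb Z}$ *admissible* if $x^j-x^{j-1}$ is supported on $I_j$ and $x^{j+P}=x^j+\Delta\mathbf 1$. Call it *monotone* if it is admissible and all its increments are nonnegative. The sequence $y$ extends to an admissible sequence. Every coordinate lies in some $I_j$, so monotone sequences exist. We claim that one of them stays in $\mathcal K_1$.

Fix periodic weights $\omega_j>0$. For scalars with $c_{j+P}=c_j+\Delta$, put
$$
\mathcal E(x,c)=\sum_{j=1}^P\omega_j\|x^j-c_j\mathbf 1\|^2 .
$$
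For fixed $x$, the minimizer is $c_j=\bar x^j$, with value $\sum_j\omega_jR(x^j)^2$. Let $x$ minimize this value among monotone sequences. A minimizer exists because increments are bounded and $x^0$ may be centered. Its means $c_j$ are nondecreasing.

For this $c$, the admissible minimizer of $\mathcal E(\cdot,c)$ is unique. On each maximal block of indices where a coordinate is forced to be constant, it sets that coordinate to the weighted mean of $c$ over the block. This minimizer is monotone, so by minimality it equals $x$. Hence $(x,c)$ is a stationary point of the convex quadratic $\mathcal E$, and so a global minimizer. In particular,
$$
\sum_{j=1}^P\omega_jR(x^j)^2\le\sum_{j=1}^P\omega_jR(y^j)^2\le\sum_{j=1}^P\omega_j.\tag{10}
$$

The vectors in $\mathbb R^P$ that dominate $(R(x^j)^2)_j$ for some monotone $x$ form a closed convex set. If this set omitted $(1,\dots,1)$, strict separation would give nonnegative weights for which every monotone sequence violates the outer inequality in (10). Increasing these weights slightly would make them positive and preserve the violation. This contradiction proves the claim.

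Apply Lemma 4 to a monotone sequence in $\mathcal K_1$, with $u_j=\bar x^j-\bar x^{j-1}$. Over one period, $S$ returns to its initial value and $\sum_ju_j=\Delta$. Therefore
$$
12\Delta\ge T(T^2-4k^2)\sum_{j=1}^P\frac{u_j^3}{m_j^2}\ge T(T^2-4k^2)\frac{\Delta^3}{(kM)^2},
$$
where the last step is Hölder's inequality. Thus $(\Delta/M)^2\le12k^2/\{T(T^2-4k^2)\}$ for every path, which is the stated bound. $\blacksquare$
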